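# On systems of generalized vector variational inequalities without convex values: a nonlinear Shapley–Folkman theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We strengthen the existence theorem of Hou, Yu and Chen for systems of generalized vector variational inequalities over compact convex sets. Their partial diagonal quasi-convexity and openness conditions are kept, but the upper semi-continuous operators may have arbitrary nonempty compact values. Suppose that the operators depend on the unknown through one continuous map, not necessarily additive, whose range has dimension $m$. Then all but at most $m$ of the inequalities can be solved simultaneously, however many there are. This is a special case of a theorem in which every operator has its own continuous statistic. That theorem is best possible when the statistics are smooth functions of one finite-dimensional block. We give applications to variational inequalities, nonconvex vector optimization and finite games.

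**Keywords** Generalized vector variational inequalities · Partial diagonal quasi-convexity · Shapley–Folkman theorem · Covering dimension · Aggregative games

## 1 Introduction

In [10, Theorem 3.1] Hou, Yu and Chen proved an existence theorem for systems of generalized vector variational inequalities, a model descending from that of Pang [16]. They work with compact convex metrizable subsets of locally convex spaces and with convex-valued operators. Maximal element theorems such as that of Deguire, Tan and Yuan [5] have led to results in more general spaces and with moving constraints [6,13]. Acyclic values, which go back to Eilenberg and Montgomery [8], have also been used [17]. Some condition on the values is needed if every inequality is to be solved. For example, the variational inequality on $[-1,1]$ with $T(x)=\{x/|x|\}$ and $T(0)=\{-1,1\}$ has no solution.

For economies and games whose agents interact through a *sum* in $\mathbb R^m$, the Shapley–Folkman lemma confines the effect of nonconvexity to $m$ agents. See Starr [21], Rashid [19], and Liu, Oudjane and Wan [14]. One solves a convexified problem and then rounds its solution without changing the sum. This rounding is impossible for nonlinear aggregates: the function $\min_i\min(x_i,1-x_i)$ on $[0,1]^N$ vanishes as soon as one coordinate is an integer. For finite games, Kearns and Mansour [12] treat nonlinear scalar aggregates. The multidimensional aggregates of Cummings et al. [4] are additive.

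In this paper we show that the Shapley–Folkman bound nevertheless holds for every continuous aggregate. Under the quasi-convexity and openness conditions of [10], we obtain the following.

- Convexity of the values can be dropped, at the cost of at most $m$ unsolved inequalities, if the operators depend only on a common $m$-dimensional aggregate. If the values are connected, the cost is at most $m/2$ (Corollary 3.2).
- For convex values all inequalities are solved, as in [10]. Moreover, all but $m$ of the multipliers can be taken from prescribed upper semi-continuous compact-valued submaps depending on such an aggregate (Corollary 3.1).
- Different operators may depend on different aggregates. The joint bound is then given by what we call essential vectors (Theorem 3.1), and it is exact in a smooth setting (Theorem 3.3).

Quasi-convexity can also be dropped if each inequality is solvable when the aggregate is frozen (Corollary 3.3). To our knowledge these joint bounds are new. We claim no novelty for the removal of metrizability or local convexity alone, and we do not treat moving constraints or noncompact sets.

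We now fix the notation. Let $I$ be an arbitrary nonempty index set. For $i\in I$, let $X_i$ be a nonempty compact convex subset of a real Hausdorff topological vector space, $Y_i$ a Hausdorff space, and $E_i$ a topological vector space. Put $X=\prod_iX_i$. We are given maps $f_i:X\times X_i\times Y_i\to E_i$ and $C_i:X_i\to2^{E_i}$, and upper semi-continuous (usc) maps $T_i:X\to2^{Y_i}$ with nonempty compact values. The two models of [10] correspond to two choices of a set $P_i(x,y)$:

(1) for the weak system, $P_i(x,y)=\{z\in X_i: f_i(x,z,y)\in-\operatorname{int}C_i(x_i)\}$;

(2) for the strong system, $P_i(x,y)=\{z\in X_i: f_i(x,z,y)\notin C_i(x_i)\}$.

Inequality $i$ is *solved at* $x$, with *multiplier* $y\in T_i(x)$, if $P_i(x,y)=\emptyset$. Our results apply to both models.

Section 2 introduces essential vectors and proves the lemmas we need. Section 3 contains the existence theorems and their sharpness, and Sect. 4 the applications.

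## 2 Preliminaries

We write $\operatorname{co}_nR$ for the set of convex combinations of at most $n$ points of $R$. Covering dimension is denoted by $\dim$ and Hausdorff dimension by $\dim_H$. We put $\mathbb N=\{0,1,\dots\}$ and give $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ its compact topology. The symbol $\tilde H_*$ denotes reduced Čech homology over a fixed field. A map from $X$ to a Hausdorff space is usc with compact values exactly when its graph is compact.

For each $i$, let $\phi_i$ be a continuous map of $X$ onto a compact Hausdorff space $A_i$. We call $\phi_i$ a *statistic*, and write $\phi_J=(\phi_i)_{i\in J}$. A map *depends only on* $\phi_i$ if it is constant on the fibres of $\phi_i$. Every map depends only on the identity of $X$.

**Definition 2.1** A finitely supported vector $r\in\mathbb N^I$ is *essential* if there are continuous maps $g_i:A_i\to\mathbb R^{r_i}$ and $\varepsilon>0$ with the following property. Whenever continuous maps $h_i:A_i\to\mathbb R^{r_i}$ are uniformly $\varepsilon$-close to the $g_i$, the maps $h_i\circ\phi_i$ have a common zero in $X$. A vector $r\in\overline{\mathbb N}^I$ is *essential* if every finitely supported $s\in\mathbb N^I$ with $s\le r$ is essential.

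Deleting components of the $g_i$ shows that a vector below an essential vector is essential, so the two clauses agree. Pointwise limits of essential vectors are essential. Vectors indexed by a subset of $I$ are extended by zero.

**Lemma 2.1** *Let $r$ be essential and $J\subset I$.*

(a) *If $\phi_i=\phi$ for all $i\in J$, then $\sum_{i\in J}r_i\le\dim\phi(X)$.*

(b) *If $J$ is finite and the $A_i$, $i\in J$, are metric spaces, then $\sum_{i\in J}r_i\le\dim_H\phi_J(X)$.*

*Proof* We may assume that $r$ is finite-valued with finite support in $J$. Suppose that $N=\sum r_i$ exceeds the stated bound, and let maps $g_i$ be given.

In (a), put $m=\dim\phi(X)$ and $g=(g_i):\phi(X)\to\mathbb R^N$. Take a finite open cover of multiplicity at most $m+1$ on whose members $g$ varies little. Choose a point $a_W$ in each member $W$ and a subordinate partition of unity $(u_W)$. Then $\sum_Wu_Wg(a_W)$ approximates $g$, and its range lies in finitely many affine subspaces of dimension at most $m<N$.

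In (b), approximate each $g_i$ by a Lipschitz map. The joint range of the approximations on $\phi_J(X)$ has measure zero in $\mathbb R^N$.

In both cases a small translation removes all common zeros, contrary to Definition 2.1. □

**Remark 2.1** Suppose that the $\phi_i$ are affine maps into Euclidean spaces. Then $r$ is essential *if and only if* $\sum_{i\in J}r_i\le\dim\phi_J(X)$ for all finite $J$.

Necessity is Lemma 2.1(b). For sufficiency, let $r$ be finite-valued and finitely supported. Rado's theorem [18] says that one can choose $r_i$ vectors from subspaces $V_i$, all jointly independent, provided $\sum_{i\in J}r_i\le\dim\sum_{i\in J}V_i$ for every $J$. Apply it to the spaces of affine functions of $\phi_i$ modulo constants. It gives affine $g_i$ such that $(g_i\circ\phi_i)_i$ maps $X$ onto a neighbourhood of $0$. This map has an affine right inverse near $0$, so its zero persists under small perturbations by Brouwer's theorem.

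The next lemma is the source of the joint bounds. It adapts the classical connection between dimension and unstable values [11, Chap. VI] to several statistics at once.

**Lemma 2.2** *Let $J\subset I$ be finite and let $\mathcal O_i$ be an open cover of $A_i$ for $i\in J$. There are finite open covers $(W_{i,v})_{v\in V_i}$ refining the $\mathcal O_i$ such that, for every $x\in X$, the vector*
$$\big(\#\{v:\phi_i(x)\in W_{i,v}\}-1\big)_{i\in J}$$
*is essential.*

*Proof* Take finite partitions of unity $(u_{i,v})_{v\in V_i}$ subordinate to the $\mathcal O_i$, and put $M=\max_i|V_i|$. Call a family $L=(L_i)_{i\in J}$ of nonempty sets $L_i\subset V_i$ *bad* if $(|L_i|-1)_i$ is not essential. For $h=(h_{i,v})\in\prod_iC(A_i,\mathbb R^{V_i})$, put
$$\omega_L(h,x)=\max_{i\in J}\ \max_{v,w\in L_i}\big|h_{i,v}(\phi_i(x))-h_{i,w}(\phi_i(x))\big|.$$

For bad $L$, the set of $h$ with $\min_x\omega_L(h,x)>0$ is open. It is also dense. Indeed, fix $v_i\in L_i$. The differences $h_{i,v}-h_{i,v_i}$, $v\in L_i\setminus\{v_i\}$, form maps $A_i\to\mathbb R^{|L_i|-1}$. As $L$ is bad, arbitrarily small changes of these maps remove their common zeros on $X$. Such changes are realized by changing the $h_{i,v}$ with $v\ne v_i$.

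There are only finitely many bad families. Hence we can choose $h$ and $0<\theta<1/(3M)$ such that $|h_{i,v}-u_{i,v}|<1/(3M)$ for all $i,v$, and $\omega_L(h,x)>\theta$ for all bad $L$ and all $x$. Define
$$W_{i,v}=\{a\in A_i:h_{i,v}(a)>\max_wh_{i,w}(a)-\theta\}.$$
These open sets cover $A_i$. Since $\max_wu_{i,w}\ge1/M$, we have $u_{i,v}>0$ on $W_{i,v}$, so they refine $\mathcal O_i$. Finally, for $x\in X$ the family $L_i=\{v:\phi_i(x)\in W_{i,v}\}$ satisfies $\omega_L(h,x)<\theta$. It is therefore not bad. □

To treat convex and nonconvex values together, we use a homological form of the filtrations of Shchepin and Brodsky [20].

**Definition 2.2** Let $1\le k\le\infty$. A *filtration of length $k$* of $T:X\to2^Y$ *over* a statistic $\phi$ is a sequence $(T^n)_{0\le n<k}$ of usc maps with nonempty compact values such that:

(i) each $T^n$ depends only on $\phi$, and $T^n(x)\subset T(x)$;

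(ii) if $n+1<k$, then $T^n(x)\subset T^{n+1}(x)$, and this inclusion induces zero on $\tilde H_n$.

We put $T^\infty=T$.

**Remark 2.2** Two examples will be used.

(a) Let $T$ be usc with nonempty compact values and depend only on $\phi$. If $\tilde H_q(T(x))=0$ for all $x$ and all $q<k-1$, we can take $T^n=T$. This is no condition for $k=1$, and it means connected values for $k=2$. For $k=\infty$ it means acyclic values, which include convex ones.

(b) Let $Y$ lie in a Hausdorff topological vector space. Let $R$ be usc with nonempty compact values and depend only on $\phi$. We can take $T^n=\operatorname{co}_{n+1}R$, provided these sets lie in $T$. Their graphs are compact. The inclusion $\operatorname{co}_{n+1}R(x)\subset\operatorname{co}_{n+2}R(x)$ is null-homotopic along the segments to a point of $R(x)$.

For a nonempty set $B$, let $\Delta(B)$ be the oriented chain complex, over our field, whose simplices are all nonempty finite subsets of $B$. Chain maps always preserve the augmentation. A basis element *occurs* in a chain if its coefficient is nonzero.

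The complexes $\Delta(B)$ and their tensor products are acyclic. The acyclic carrier theorem [15, §13] therefore gives the following.

**Lemma 2.3** (a) *For every function $g:B_1\times\dots\times B_p\to B$ there is a chain map $g_\#:\bigotimes_j\Delta(B_j)\to\Delta(B)$ with $g_\#(\tau_1\otimes\dots\otimes\tau_p)\in\Delta(g(\tau_1\times\dots\times\tau_p))$ for all simplices $\tau_j$.*

(b) *For $p\ge1$ there is a chain map $\nabla:\Delta(B)\to\Delta(B)^{\otimes p}$ with $\nabla\tau\in\Delta(\tau)^{\otimes p}$ for all simplices $\tau$.*

Given a cover $\mathcal U$, a chain is *$\mathcal U$-small* if each simplex occurring in it lies in a member of $\mathcal U$. The last lemma is a filtered form of Begle's chain construction [2]; compare Valov [22].

**Lemma 2.4** *Let $B$ be a compact metric space and $Y$ a compact Hausdorff space. Let $\Gamma^0\subset\dots\subset\Gamma^p$ be closed subsets of $B\times Y$ with nonempty fibres $\Gamma^n_b$. Suppose that $\tilde H_n(\Gamma^n_b)\to\tilde H_n(\Gamma^{n+1}_b)$ is zero for all $b$ and all $n<p$. Write*
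$$\Gamma^n[b,t]=\{(b',y)\in\Gamma^n:d(b,b')\le t\}.$$
*For every $\eta>0$ and every finite open cover $\mathcal U$ of $B\times Y$, there are $\varepsilon\in(0,\eta]$ and a chain map $\mu:\Delta(B)\to\Delta(B\times Y)$ with the following property. If $\rho$ is a simplex of dimension $n\le p$ and diameter at most $\varepsilon$, and $b\in\rho$, then $\mu(\rho)$ is a $\mathcal U$-small chain in $\Gamma^n[b,\eta]$.*

*Proof* We use induction on $p$. For $p=0$, take the chain map induced by any section of $\Gamma^0\to B$. Now let $p\ge1$.

For closed $O\subset B\times Y$ and a finite open cover $\mathcal V$, let $V(O,\mathcal V)$ be the complex of $\mathcal V$-small chains in $O$. By Dowker's theorem [7], it has the homology of the nerve of $\mathcal V|_O$, naturally in $O$ and $\mathcal V$. In particular this homology is finite-dimensional. By continuity of Čech homology [9, Chap. X], for each $c\in B$,
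$$\varprojlim_{t\downarrow0,\ \mathcal V}\tilde H_{p-1}\big(V(\Gamma^{p-1}[c,t],\mathcal V)\big)=\tilde H_{p-1}(\Gamma^{p-1}_c).$$
The map from this limit to $\tilde H_{p-1}(V(\Gamma^p[c,\eta/2],\mathcal U))$ factors through the map to $\tilde H_{p-1}(\Gamma^p_c)$, so it is zero. All terms are finite-dimensional, so passing to duals shows that it is already zero on some term of the system. Thus there are $t_c\in(0,\eta/2]$ and a finite open cover $\mathcal U_c$ refining $\mathcal U$ such that:

> every reduced $\mathcal U_c$-small $(p-1)$-cycle in $\Gamma^{p-1}[c,t_c]$ bounds a $\mathcal U$-small chain in $\Gamma^p[c,\eta/2]$.

Cover $B$ by finitely many open balls with centres $c$ and radii $t_c/3$. Let $\eta'$ be the least of these radii, and let $\mathcal U'$ be a common refinement of the corresponding $\mathcal U_c$. The induction hypothesis for $(\eta',\mathcal U')$ gives $\varepsilon\le\eta'$ and a chain map $\mu$, which we keep in degrees below $p$.

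Let $\rho$ be a $p$-simplex of diameter at most $\varepsilon$. It lies within $2t_c/3$ of one of the centres $c$. Hence $\mu(\partial\rho)$ is a reduced $\mathcal U_c$-small cycle in $\Gamma^{p-1}[c,t_c]$. Define $\mu(\rho)$ to be a $\mathcal U$-small chain in $\Gamma^p[c,\eta/2]$ with this boundary. It lies in $\Gamma^p[b,\eta]$ for every $b\in\rho$. Extend $\mu$ to the remaining simplices using the acyclicity of $\Delta(B\times Y)$. □

## 3 Existence results

We can now prove the main theorem. Its conditions (1) and (2) are the partial diagonal quasi-convexity and openness conditions of [10], required here only on the graph $G_i$ of $T_i$.

**Theorem 3.1** *For each $i\in I$, let $X_i$ be a nonempty compact convex subset of a Hausdorff topological vector space, $Y_i$ a Hausdorff space, and $T_i:X\to2^{Y_i}$ a usc map with nonempty compact values. Suppose that, for each $i$:*

(1) *$x_i\notin\operatorname{co}P_i(x,y)$ for all $(x,y)\in G_i$;*

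(2) *for each $z\in X_i$, the set $\{(x,y)\in G_i:z\in P_i(x,y)\}$ is open in $G_i$;*

(3) *$T_i$ has a filtration $(T_i^n)$ of length $k_i$ over $\phi_i$.*

*Then there are $\bar x\in X$ and an essential vector $r\in\overline{\mathbb N}^I$ such that every inequality $i$ with $r_i<k_i$ or $k_i=\infty$ is solved at $\bar x$ with a multiplier $\bar y_i\in T_i^{r_i}(\bar x)$.*

*Proof* Replacing $Y_i$ by $T_i(X)$, we may assume that $Y_i$ is compact. By (2), the set $S_i=\{(x,y)\in G_i:P_i(x,y)=\emptyset\}$ is closed. Fix a nonempty finite set $J\subset I$ and, for $i\in J$, a set $N_i\supset S_i$ that is open in $G_i$. Steps 1–4 prove the following claim.

> **Claim.** There are $x\in X$ and an essential $n\in\mathbb N^J$ such that, for every $i\in J$ with $n_i<k_i$, some $y_i\in T_i^{n_i}(x)$ satisfies $(x,y_i)\in N_i$.

*Step 1: labels.* For $i\in J$, the sets
$$\{(x,y)\in G_i\setminus N_i:z\notin P_i(x,y)\},\qquad z\in X_i,$$
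are closed in $X\times Y_i$ and have empty intersection. Take a finite subcover of their complements and shrink it to a closed cover. This gives a finite set $Z_i\subset X_i$ and a closed cover $(Q_{i,z})_{z\in Z_i}$ of $X\times Y_i$ such that
$$(x,y)\in Q_{i,z}\cap(G_i\setminus N_i)\ \Longrightarrow\ z\in P_i(x,y).\tag{3.1}$$
Choose a function $\lambda_i:X\times Y_i\to Z_i$ with $(x,y)\in Q_{i,\lambda_i(x,y)}$ for all $(x,y)$.

Fix $x^0\in X$ and let
$$D=\prod_{i\in J}\operatorname{co}Z_i\times\prod_{i\notin J}\{x^0_i\}.$$
This is a polytope with its Euclidean topology, and we give it the maximum of the Euclidean metrics of its factors. Each $B_i=\phi_i(D)$ is compact and metrizable; fix a metric on it. For $0\le n\le p_i:=\min(k_i,|Z_i|)-1$, put
$$\Gamma_i^n=\{(\phi_i(x),y):x\in D,\ y\in T_i^n(x)\}.$$
This set is compact, and its fibre over $\phi_i(x)$ is $T_i^n(x)$.

*Step 2: a chain map.* Fix $\eta>0$ and finite open covers $\mathcal U_i$ of $Y_i$. Apply Lemma 2.4 to the sets $\Gamma_i^n$ and the cover $\{B_i\times U:U\in\mathcal U_i\}$. We obtain chain maps $\mu_i$ and a number $\varepsilon\le\eta$ that works for all $i\in J$.

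By Lemma 2.2, choose covers $(W_{i,v})$ of the $A_i$ whose traces on $B_i$ have diameter at most $\varepsilon/2$. Pick a point $b_{i,v}$ in each nonempty trace. By the Lebesgue number lemma there is $\delta\in(0,\eta]$ such that, for all $t\in D$ and $i\in J$, the closed $\delta$-ball about $t$ in $D$ is mapped by $\phi_i$ into some $W_{i,v}$. Choose such a $v$ and put $q_i(t)=b_{i,v}$.

Let $\sigma\subset D$ have diameter at most $\delta$, and let $x\in\sigma$. Then $\phi_i(x)$ lies in each of the sets $W_{i,v}$ chosen for the points of $\sigma$. Consequently
$$q_i(\sigma)\text{ lies within }\varepsilon/2\text{ of }\phi_i(x),\qquad(|q_i(\sigma)|-1)_{i\in J}\text{ is essential}.\tag{3.2}$$

Put $K=\bigotimes_{i\in J}\Delta(Z_i)$. Subdivide the abstract simplex on each $Z_i$ barycentrically sufficiently often, and send the new vertices to the corresponding points of $\operatorname{co}Z_i$. Together with Lemma 2.3(a), this gives a chain map $\operatorname{Sd}:K\to\Delta(D)$. Every simplex $\sigma$ occurring in $\operatorname{Sd}(\bigotimes_i\Lambda_i)$ has diameter at most $\delta$, and all its points $x$ satisfy $x_i\in\operatorname{co}\Lambda_i$ for $i\in J$.

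Define $\ell_i:D\times(B_i\times Y_i)\to Z_i$ by $\ell_i(t,(b,y))=\lambda_i(t,y)$, and set
$$\Psi_i=\ell_{i\#}\circ\big(1\otimes(\mu_i\circ q_{i\#})\big):\Delta(D)\otimes\Delta(D)\to\Delta(Z_i).$$
With $\nabla:\Delta(D)\to\Delta(D)^{\otimes2|J|}$ from Lemma 2.3(b), we obtain a chain map
$$\Phi=\Big(\bigotimes_{i\in J}\Psi_i\Big)\circ\nabla\circ\operatorname{Sd}:K\to K.$$

*Step 3: the trace.* The complex $K$ is finite-dimensional and acyclic, so $\Phi$ has Lefschetz number $1$. By the Hopf trace formula [15, §22], some basis element $e=\bigotimes_i\Lambda_i$ occurs in $\Phi(e)$. Expanding the composition, we find a simplex $\sigma$ occurring in $\operatorname{Sd}e$ and, for each $i\in J$, simplices $\tau_i\subset\sigma$, $\rho_i\subset q_i(\sigma)$ and $\beta_i$ such that
$$\beta_i\text{ occurs in }\mu_i(\rho_i),\qquad\Lambda_i\text{ occurs in }\ell_{i\#}(\tau_i\otimes\beta_i).$$
Put $n_i=\dim\rho_i=\dim\beta_i$. By (3.2), the vector $n$ is essential. Comparing degrees gives $n_i\le\dim\Lambda_i<|Z_i|$.

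Choose $x\in\sigma$ and $(b_i,y_i)\in\beta_i$. Then $x_i\in\operatorname{co}\Lambda_i$. If $n_i<k_i$, then $n_i\le p_i$, and $\rho_i$ has diameter at most $\varepsilon$. Lemma 2.4 and the inclusion $\Lambda_i\subset\ell_i(\tau_i\times\beta_i)$ then give:

- $(b_i,y_i)\in\Gamma_i^{n_i}$ and $d(b_i,\phi_i(x))\le2\eta$;
- for each $z\in\Lambda_i$ there is $(t,y')\in Q_{i,z}$ such that $t\in D$, $d(t,x)\le\eta$, and $y'$ and $y_i$ lie in one member of $\mathcal U_i$.

*Step 4: first limit.* Let $\eta\to0$ and let the $\mathcal U_i$ run through all finite open covers, directed by refinement. Pass to a subnet along which $n$ and the $\Lambda_i$ are constant and $x$ and the $y_i$ converge. Denote the limits by the same letters. For each $i$ with $n_i<k_i$, closedness gives
$$x_i\in\operatorname{co}\Lambda_i,\qquad y_i\in T_i^{n_i}(x),\qquad(x,y_i)\in Q_{i,z}\quad(z\in\Lambda_i).$$
If $(x,y_i)\notin N_i$, then (3.1) yields $\Lambda_i\subset P_i(x,y_i)$, contradicting (1). This proves the claim.

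*Step 5: second limit.* Direct the choices $(J,(N_i))$ by enlarging $J$ and shrinking the $N_i$. The claim supplies a net $(x,y,n)$ in the compact space $X\times\prod_iY_i\times\overline{\mathbb N}^I$, where undefined coordinates of $y$ are chosen arbitrarily. Let a subnet converge to $(\bar x,\bar y,r)$. Then $r$ is essential.

Suppose that $r_i<k_i$ or $k_i=\infty$. Eventually $i\in J$ and $n_i<k_i$. Hence $(\bar x,\bar y_i)$ lies in the closure of every neighbourhood of $S_i$ in $G_i$, and so it lies in $S_i$. If $r_i$ is finite, then $n_i=r_i$ eventually, whence $\bar y_i\in T_i^{r_i}(\bar x)$. If $r_i=\infty$, this holds because $T_i^\infty=T_i$. □

**Corollary 3.1** *Suppose that conditions (1) and (2) hold, that each $Y_i$ lies in a Hausdorff topological vector space, and that each $T_i$ has convex values. Let $R_i\subset T_i$ be usc maps with nonempty compact values, where $R_i$ depends only on $\phi_i$. Then the whole system has a solution $\bar x$, with multipliers $\bar y_i$, and there is an essential vector $r$ such that*
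$$\bar y_i\in\operatorname{co}_{r_i+1}R_i(\bar x)\quad\text{whenever }r_i<\infty.$$
*If the indices of a set $J$ share a statistic whose range has dimension at most $m$, then $\sum_{i\in J}r_i\le m$. In particular, $\bar y_i\in R_i(\bar x)$ for all but at most $m$ of them.*

*Proof* Apply Theorem 3.1 with $k_i=\infty$ and the filtrations of Remark 2.2(b), and then Lemma 2.1(a). □

**Remark 3.1** Taking $R_i=T_i$ and $\phi_i=\mathrm{id}_X$ gives [10, Theorem 3.1] and its strong counterpart on compact sets, without metrizability or local convexity. Other choices of $R_i$ give a stronger conclusion under the hypotheses of that theorem.

**Corollary 3.2** *Suppose that conditions (1) and (2) hold, that $T_i$ depends only on $\phi_i$, and that $\tilde H_q(T_i(x))=0$ for all $x$ and all $q<k_i-1$. Then there is $\bar x\in X$ whose set $F$ of unsolved inequalities has two properties: $k_i<\infty$ for $i\in F$, and $(k_i)_{i\in F}$ is essential.*

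*In particular, if all indices with $k_i<\infty$ share a statistic whose range has dimension at most $m$, then*
$$\sum_{i\in F}k_i\le m.$$
*Thus $|F|\le m$ for arbitrary nonempty compact values, and $|F|\le m/2$ for connected values.*

*Proof* Use the filtrations of Remark 2.2(a). By Theorem 3.1, every $i\in F$ satisfies $k_i<\infty$ and $k_i\le r_i$. Now apply Lemma 2.1(a). □

We next remove quasi-convexity for a set of indices.

**Theorem 3.2** *Let $I$ be the disjoint union of $I_0$ and $I_1$, and let $\phi:X\to A$ be a statistic with $\dim A\le m<\infty$. For $i\in I_0$, suppose that conditions (1) and (2) hold and that $T_i$ has acyclic values. For $i\in I_1$, suppose that $X_i$ is metrizable and lies in a locally convex space, and let $M_i:A\to2^{X_i}$ be usc with nonempty compact values.*

*Then there is $\bar x\in X$ at which all inequalities in $I_0$ are solved and*
$$\bar x_i\in\operatorname{co}_{r_i+1}M_i(\phi(\bar x))\quad(i\in I_1),$$
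*for some $r_i\in\mathbb N$ with $\sum_{i\in I_1}r_i\le m$.*

*Proof* For $i\in I_0$, take $\phi_i=\mathrm{id}_X$, $k_i=\infty$ and the constant filtration.

For $i\in I_1$, countably many continuous linear functionals separate the points of $X_i$. After scaling, they define a continuous affine injection $e_i:X_i\to\ell^2$. Replace the data of inequality $i$ by
$$Y_i=X_i,\qquad T_i=\operatorname{co}_{m+1}(M_i\circ\phi),$$
$$P_i(x,y)=\{z\in X_i:\langle e_i(x_i)-e_i(y),\,e_i(z)-e_i(x_i)\rangle<0\}.$$
Conditions (1) and (2) hold, and $P_i(x,y)=\emptyset$ exactly when $x_i=y$. Take $\phi_i=\phi$, $k_i=m+1$ and $T_i^n=\operatorname{co}_{n+1}(M_i\circ\phi)$.

Theorem 3.1 and Lemma 2.1(a) give $\sum_{i\in I_1}r_i\le m$. Hence $r_i<k_i$ for every $i\in I_1$, and the conclusion follows. □

**Corollary 3.3** *Let $I_0$, $I_1$, $\phi$ and the $X_i$ be as in Theorem 3.2. For $i\in I_1$, suppose that*
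$$T_i(x)=\hat T_i(\phi(x),x_i),\qquad P_i(x,y)=\hat P_i(\phi(x),x_i,y),$$
*where $\hat T_i$ is usc on $A\times X_i$ with nonempty compact values. Suppose also that:*

(a) *for each $z$, the condition $z\in\hat P_i(a,u,y)$ defines an open subset of the graph of $\hat T_i$;*

(b) *for each $a\in A$, there are $u\in X_i$ and $y\in\hat T_i(a,u)$ with $\hat P_i(a,u,y)=\emptyset$.*

*Then at some $\bar x\in X$ all inequalities in $I_0$, and all but at most $m$ of those in $I_1$, are solved.*

*Proof* Let $M_i(a)$ be the set of all $u$ as in (b). By (a), its graph is a projection of a compact set. Apply Theorem 3.2. Inequality $i\in I_1$ is solved at $\bar x$ whenever $r_i=0$. □

**Example** The bound $m$ cannot be lowered. Choose positive integers $r_1,\dots,r_N$ with sum $m$. Let $X_i=Y_i$ be the unit ball of $\mathbb R^{r_i}$, and let $\phi=\mathrm{id}_X$, $C_i=\mathbb R_+$ and $f_i(x,z,y)=\langle y,z-x_i\rangle$. Let $\Sigma_i$ be either the unit sphere or the vertex set of a regular simplex inscribed in it. Put
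$$R_i(x)=\operatorname*{arg\,max}_{v\in\Sigma_i}\langle v,x_i\rangle.$$

Since $0\in\operatorname{co}\Sigma_i$, every $y\in\operatorname{co}R_i(x)$ satisfies $\langle y,x_i\rangle\ge0$. If such a $y$ solves inequality $i$, testing with $z=-y$ gives $y=0$.

For the simplex and $T_i=\operatorname{co}R_i$, every multiplier therefore needs all $r_i+1$ vertices, so Corollary 3.1 is sharp. For the sphere and $T_i=R_i$, Corollary 3.2 applies with $k_i=r_i$, and no inequality is ever solved. The case $r_i=1$ shows that Corollary 3.3 is sharp as well.

More is true: for smooth statistics of one block, every essential vector is forced by some system.

**Theorem 3.3** *Let $X_0\subset\mathbb R^\nu$ be compact and convex with nonempty interior, and let $J=\{1,\dots,N\}$. For $i\in J$, let $\psi_i$ be a $C^\infty$ map from a neighbourhood of $X_0$ to a Euclidean space. Let $(r_i)_{i\in J}$ be a vector of positive integers that is essential for the maps $\psi_i|_{X_0}$. Put $I=\{0\}\cup J$. For $i\in J$, let $X_i$ be the unit ball of $\mathbb R^{r_i}$ and let $\phi_i(x)=\psi_i(x_0)$. Then:*

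(a) *there is a system as in Corollary 3.1 all of whose solutions satisfy $\bar y_i\notin\operatorname{co}_{r_i}R_i(\bar x)$ for every $i\in J$;*

(b) *there is a system as in Corollary 3.2, with $k_0=\infty$ and $k_i=r_i$, in which every inequality in $J$ is unsolved wherever inequality $0$ is solved.*

*Proof* By the Stone–Weierstrass theorem, the maps $g_i$ in Definition 2.1 may be taken polynomial. Put $g=(g_i\circ\psi_i)_{i\in J}$. Perturbing by constants shows that $g(X_0)$ contains a ball. By Sard's theorem, the derivative of $g$ is onto at some point of $X_0$, and hence at some interior point. Subtract constants so that $g$ vanishes there. The implicit function theorem gives $\theta>0$ and a continuous map $s:\prod_{i\in J}X_i\to X_0$ with $g(s(u))=\theta u$.

Write $x_J=(x_i)_{i\in J}$. Let $T_0$ be a constant singleton, $C_0=\mathbb R_+$, and
$$f_0(x,z,y)=\langle x_0-s(x_J),\,z-x_0\rangle.$$
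Inequality $0$ is solved exactly when $x_0=s(x_J)$. In that case $g_i(\phi_i(x))=\theta x_i$ for all $i\in J$.

For $i\in J$, use the data of the Example, but with
$$R_i(x)=\operatorname*{arg\,max}_{v\in\Sigma_i}\langle v,g_i(\phi_i(x))\rangle.$$
This map depends only on $\phi_i$. Wherever inequality $0$ is solved, it agrees with the map of the Example. The simplex now gives (a), and the sphere gives (b). □

## 4 Applications

We specialize the results to three classes of problems.

**Case I** Systems of generalized variational inequalities.

**Theorem 4.1** *For each $i\in I$, let $X_i\subset\mathbb R^{d_i}$ be nonempty, compact and convex. Let $T_i:X\to2^{\mathbb R^{d_i}}$ be usc with nonempty compact values, and let it depend only on a continuous affine map $\phi_i$ into a Euclidean space. Then there are $\bar x\in X$ and $\bar y_i\in\operatorname{co}T_i(\bar x)$ such that*
$$\langle\bar y_i,z-\bar x_i\rangle\ge0\qquad(i\in I,\ z\in X_i),$$
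*and the set $F=\{i:\bar y_i\notin T_i(\bar x)\}$ satisfies $|F\cap J|\le\dim\phi_J(X)$ for every finite $J\subset I$.*

*Proof* By Carathéodory's theorem, $\operatorname{co}T_i=\operatorname{co}_{d_i+1}T_i$ is usc with compact values. Apply Corollary 3.1 to these operators with $R_i=T_i$, and use Lemma 2.1(b). □

**Remark 4.1** One point satisfies all these bounds. For example, if $I$ is the set of positive integers and $\dim\phi_{\{1,\dots,n\}}(X)=o(n)$, then $F$ has density zero.

**Case II** Systems of nonconvex vector optimization problems with variable preference.

**Theorem 4.2** *Let the $X_i$ be nonempty compact convex metrizable subsets of locally convex Hausdorff spaces. Let $\phi:X\to A$ be a statistic with $\dim A\le m<\infty$, and let $g_i:A\times X_i\to E_i$ be continuous. Suppose that $\{(u,e):e\in\operatorname{int}C_i(u)\}$ is open in $X_i\times E_i$, and that some continuous linear functional $\xi_i$ is positive on every set $\operatorname{int}C_i(u)$. Then there is $\bar x\in X$ such that, for all but at most $m$ indices $i$,*
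$$g_i(\phi(\bar x),z)-g_i(\phi(\bar x),\bar x_i)\notin-\operatorname{int}C_i(\bar x_i)\qquad(z\in X_i).$$

*Proof* Apply Corollary 3.3 with $I_1=I$ and each $Y_i$ a singleton. Condition (a) follows from the continuity and openness assumptions. Any minimizer of $\xi_i(g_i(a,\cdot))$ verifies (b). □

**Case III** Finite games with a nonlinear aggregate.

Consider finitely many players with finite action sets. Let $S$ be an arbitrary function from action profiles to $\mathbb R^m$. Player $i$ receives the payoff $u_i(\alpha_i,S(\alpha))$ at the profile $\alpha$.

**Theorem 4.3** *Suppose that a change of one player's action changes $S$ by at most $\gamma$ in the Euclidean norm, and that every function $u_i(\alpha_i,\cdot)$ is $L$-Lipschitz on $\mathbb R^m$. Then the game has a pure $\varepsilon$-Nash equilibrium with*
$$\varepsilon=L\gamma\big(1+\sqrt{2m}\big).$$

*Proof* Let $X_i$ be the simplex of mixed actions of player $i$, and let $\phi(x)$ be the expectation of $S$ under independent randomization. Let $M_i(a)$ be the set of pure actions maximizing $u_i(\cdot,a)$. Theorem 3.2 gives $\bar x$ at which at most $m$ players randomize and every action used by player $i$ lies in $M_i(a)$, where $a=\phi(\bar x)$.

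Draw $\alpha$ from $\bar x$, and let $\alpha^{(j)}$ be obtained by resampling coordinate $j$ independently. The Efron–Stein inequality [3, Theorem 3.1], summed over the components of $S$, gives
$$\mathbb E|S(\alpha)-a|^2\le\tfrac12\sum_j\mathbb E|S(\alpha)-S(\alpha^{(j)})|^2\le m\gamma^2/2.$$
So some profile $\alpha$ in the support has $|S(\alpha)-a|\le\kappa:=\gamma\sqrt{m/2}$. If $\alpha'$ arises from $\alpha$ by a deviation of player $i$, then
$$u_i(\alpha_i',S(\alpha'))\le u_i(\alpha_i',a)+L(\kappa+\gamma)\le u_i(\alpha_i,a)+L(\kappa+\gamma)\le u_i(\alpha_i,S(\alpha))+L(2\kappa+\gamma).$$
Since $2\kappa=\gamma\sqrt{2m}$, the theorem follows. □

**Remark 4.2** The bound is independent of the numbers of players and actions. Bounds of this order are known for additive $S$ [14, Proposition 2.4] and for scalar $S$ [4,12]. The bound for general Lipschitz games [1] grows with the number of players. Theorem 4.3 requires neither additivity nor $m=1$.
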